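# Optimal Regret of Multi-Product Pricing with Finite Resource Capacity and Generic Parametric Demand

Claude

*Autonomous unpublished manuscript*

We study learning and pricing in network revenue management with $n$ products, $q$ unknown demand parameters and market size $k$. Chen, Jasin and Duenyas obtained regret $O(\sqrt k)$ for general parametric demand and $O(\log^2k)$ for well-separated demand. We find the exact order of the optimal worst-case and Bayesian regrets for generic demand. "Generic" means almost every small perturbation, affine in the prices and in the parameters, of any analytic family with positive choice probabilities, strongly concave revenue, profitable interior optimal prices and identifiable parameters. The prior may have any density bounded above and away from zero.

A generic family is of one of two types. For the first type, both regrets have order $\log k$; this is the only type when $n\ge 2q$. For the second, the worst-case regret has order $\sqrt k$, while the Bayesian regret has order $\sqrt k$, $k^{1/4}$, $\log^2k$ or $\log k$ according as $q>n$, $q=n$, $q=n-1$ or $q\le n-2$. When $q\le n<2q$, both types occur on open sets of linear demand families, so the threshold $2q$ is sharp. One control, which does not use the prior, attains all of these rates.

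*Key words:* network revenue management, demand learning, uninformative prices, Bayesian regret, lower bounds, genericity

## 1. Introduction

A seller has $k$ periods in which to sell $n$ products that draw on $m$ resources. Capacities are proportional to $k$ and are never replenished. Demand belongs to a known family with $q$ unknown parameters, which must be estimated from sales. A pricing control is judged by its *regret*, the gap between its expected revenue and the optimal revenue in the deterministic problem with known demand. How small can the regret be for a given demand family?

Chen et al. (2021), hereafter CJD, give two answers. Their control PSC has regret $O(\sqrt k)$ for a general family. Their control APSC has regret $O(\log^2k)$ for a *well-separated* family, in which every single price vector in a region around the optimum identifies all the parameters.

The first bound is optimal in the sense that some family forces worst-case regret $\Omega(\sqrt k)$ (Broder and Rusmevichientong 2012). This does not say how common such families are. Nor does it say how much of the parameter set is difficult, which is what matters for the Bayesian regret used by Ferreira et al. (2018). CJD's multi-product definition of well-separatedness suggests a way to approach both questions: one price vector reveals $n$ purchase probabilities, so it can identify at most $n$ parameters. We show that, for generic families, this count of products against parameters determines the possible rates (Table 1).

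**Table 1. Order of the optimal regret for generic analytic families satisfying H1–H4 (Theorem 3)**

| Type of family | Dimensions | Worst-case | Bayesian |
|---|---|---|---|
| No blind spot | the only type if $n\ge2q$ | $\log k$ | $\log k$ |
| Blind spot | $n/2<q\le n-2$ | $\sqrt k$ | $\log k$ |
| Blind spot | $q=n-1\ge2$ | $\sqrt k$ | $\log^2k$ |
| Blind spot | $q=n$ | $\sqrt k$ | $k^{1/4}$ |
| Blind spot | $q>n$ | $\sqrt k$ | $\sqrt k$ |

*A blind spot is a parameter at which the optimal price has singular Fisher information and the capacities alone do not determine the optimal sales. The prior density is bounded above and away from zero.*

One stream of earlier work establishes the two extreme rates. Without capacity constraints, Broder and Rusmevichientong (2012) and Keskin and Zeevi (2014) exhibit models with regret $\sqrt k$ and models with regret $\log k$. With capacity constraints and known demand, Jasin (2014) obtains $O(\log k)$, and Wang and Wang (2022) show that this order is unavoidable. Ferreira et al. (2018) obtain Bayesian regret $O(\sqrt k\log k)$ for linear demand on a network, and Ao et al. (2026) adapt PSC to affine demand.

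A second stream asks what separates the two rates. The closest result to ours is the inverse-square law of Bu et al. (2022). They consider one product with linear demand, unlimited inventory, and abundant data at a historical price at distance $\delta$ from the optimum. The optimal regret there is $\min\{\sqrt k,\delta^{-2}\}$ up to logarithmic factors. Ziemann and Sandberg (2025) derive square-root lower bounds in adaptive control from singular Fisher information under the optimal policy. For bandits, Lai (1987) obtains Bayes risk of order $\log^2k$ by averaging over parameters near the difficult ones.

**Our contributions.** All results assume conditions H1–H4 of Section 2.

1. We prove the classification in Table 1 for almost every small perturbation of an analytic family, on any network. Upper and lower bounds match up to constant factors. We also show that the threshold $n\ge2q$ cannot be lowered. We know of no earlier statement of this threshold in pricing, or of the Bayesian rates $k^{1/4}$ and $\log^2k$ for this problem.

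2. We prove an inverse-square upper bound for smooth nonlinear demand on a network (Theorem 1). It holds uniformly over the parameter set, including at degenerate optima. It matches our lower bounds (Theorem 2) with no spare logarithm, which is necessary for distinguishing the rows of Table 1.

## 2. Problem Formulation

**Notation.** We write $|\cdot|$ for the Euclidean and operator norms, a prime for transposition, $\mathbf e$ for the vector of ones, and $e_i$ for the unit vectors. Vector inequalities are componentwise. Subscripts $p$ and $\theta$ on a vector function denote Jacobians, and $\partial_v$ is the derivative with respect to $\theta$ in direction $v$. The positive constants $M$ and $c$ may change from line to line. Unless stated otherwise, they depend only on the network and the demand family. We write $f\asymp g$ if $f/g$ stays between positive constants for large $k$.

**The model.** We use the model of CJD with $T=1$. The consumption matrix is $A\in\mathbb R_+^{m\times n}$, and the initial capacity is $kC$ with $C\succ0$. The price set $\mathcal P\subset\mathbb R^n$ is a compact box. The parameter set $\Theta\subset\mathbb R^q$ is compact, convex and semialgebraic, for example a box or a ball. Both sets have nonempty interior.

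In each period $t=1,\dots,k$, the seller posts either $p_t\in\mathcal P$ or the turn-off price $p^\infty$, which closes all products. Under $p_t\in\mathcal P$, the demand $D_t$ equals $e_j$ with probability $\lambda_j(p_t;\theta)$ and equals $0$ otherwise. Let $S_t=\sum_{s\le t}D_s$. A control is *admissible* if it is non-anticipating, possibly randomized, and satisfies $AS_k\preceq kC$ almost surely.

**The deterministic problem and assumptions.** Let $r(p;\theta)=p'\lambda(p;\theta)$ and consider
$$\mathrm P(\theta):\qquad \max\{r(p;\theta):\ p\in\mathcal P,\ A\lambda(p;\theta)\preceq C\}.$$
The marginal revenue with respect to the demand rate is $z(p;\theta)=p+(\lambda_p')^{-1}\lambda$. We write $p^D(\theta)$ for the solution of $\mathrm P(\theta)$, and $\lambda^D,r^D,z^D$ for the values of $\lambda,r,z$ there. A family is *standard* if, for some $c_0>0$, the following hold.

**H1.** The function $\lambda$ is $C^\infty$ near $\mathcal P\times\Theta$. On that set, $\lambda_p$ is invertible, $\sum_j\lambda_j<1$, and every $\lambda_j\ge\lambda_{\min}>0$.

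**H2.** For all $p,\hat p\in\mathcal P$ and $\theta\in\Theta$,
$$G(\hat p,p;\theta):=r(p;\theta)-r(\hat p;\theta)+z(p;\theta)'\big(\lambda(\hat p;\theta)-\lambda(p;\theta)\big)\ge c_0|\hat p-p|^2 .$$

**H3.** For every $\theta\in\Theta$, $\mathrm P(\theta)$ has a solution in the interior of $\mathcal P$, and $(p^D-z^D)'\lambda^D>0$.

**H4.** There are exploration prices $\tilde p^{(1)},\dots,\tilde p^{(\tilde q)}\in\mathcal P$ such that, for all $\theta,\vartheta\in\Theta$,
$$\textstyle\sum_i|\lambda(\tilde p^{(i)};\theta)-\lambda(\tilde p^{(i)};\vartheta)|^2\ge c_0|\theta-\vartheta|^2 .$$

H1 asks for more smoothness and positivity than CJD do. H2 is their strong concavity of revenue in the demand rate. H3 imposes their interiority condition at every $\theta$, and adds that selling earns a positive margin over the bid prices. H4 plays the role of their identifiability condition. We do not assume well-separatedness or nondegeneracy.

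**Performance metrics.** The regret of a control $\pi$ is $\rho^\pi(k,\theta)=k\,r^D(\theta)-\mathbf E^\pi_\theta\sum_tp_t'D_t$, where closed periods earn nothing. Fix a prior density $w_0$ on $\Theta$ that is bounded above and away from zero. With infima over admissible controls, define
$$\rho^{W}(k)=\inf_\pi\sup_{\theta\in\Theta}\rho^\pi(k,\theta),\qquad \rho^{B}(k)=\inf_\pi\int_\Theta\rho^\pi(k,\theta)\,w_0(\theta)\,d\theta .$$

**Generic families.** For $\xi=(b_i,B_i)_{i=0}^q$ with $b_i\in\mathbb R^n$ and $B_i\in\mathbb R^{n\times n}$, let
$$\lambda^\xi(p;\theta)=\lambda(p;\theta)+b_0+B_0p+\sum_{i=1}^q\theta_i(b_i+B_ip).\tag{1}$$
The seller knows the family $\lambda^\xi$ but not $\theta$. A property is *generic* if it holds for Lebesgue-almost every small $\xi$. If $\lambda$ is linear demand with coefficients affine in $\theta$, then (1) ranges over all nearby families of the same kind.

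To state the basic facts, put $V_t=|p_t-p^D(\theta)|^2$ if $p_t\in\mathcal P$, and $V_t=1$ if $p_t=p^\infty$.

**Lemma 1.** *Let $\lambda$ be standard.*

*(a) The solution of $\mathrm P(\theta)$ is unique. A feasible interior price $p$ is that solution if and only if*
$$z(p;\theta)=A'\mu\quad\text{for some }\mu\succeq0\text{ with }\mu'(C-A\lambda(p;\theta))=0.\tag{2}$$

*(b) We have $|p-\hat p|\le M|\lambda(p;\theta)-\lambda(\hat p;\theta)|$. There is $\delta\in(0,\lambda_{\min}]$ such that, for all $\theta$ and all $|y|\le\delta$, a unique price $P(\theta,y)\in\mathcal P$ satisfies $\lambda(P(\theta,y);\theta)=\lambda^D(\theta)+y$.*

*(c) There is an open ball $\Xi$ about $0$ such that $\lambda^\xi$ is standard for all $\xi\in\Xi$, and its optimal price $p^D_\xi(\theta)$ is Lipschitz on $\Xi\times\Theta$.*

*(d) Every admissible control satisfies*
$$c\,\mathbf E\sum_tV_t\ \le\ \rho^\pi(k,\theta)\ \le\ M\,\mathbf E\sum_tV_t+z^D(\theta)'\,\mathbf E\big[k\lambda^D(\theta)-S_k\big].$$

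All proofs are in the Appendix.

## 3. Standard Demand Function Families

### 3.1. Blind spots

A seller can avoid price experiments in two ways. First, sales at the optimal price may reveal the parameter. Define
$$J(\theta)=\lambda_\theta(p^D(\theta);\theta)\in\mathbb R^{n\times q},\qquad\sigma_1(\theta)=\min_{|v|=1}|J(\theta)v| .$$
Up to constant factors, $\sigma_1^2$ is the smallest eigenvalue of the Fisher information at the optimal price.

Second, the capacities may dictate the optimal sales. By (2), $\lambda^D(\theta)$ solves the linear program
$$\max\{z'x:\ Ax\preceq C\}\tag{3}$$
for $z=z^D(\theta)$. Let $\mathcal K$ be the set of $z$ for which (3) has a unique solution. It is the disjoint union of the interiors of the normal cones at the vertices of $\{Ax\preceq C\}$. It never contains $0$, and it is empty if $\operatorname{rank}A<n$. Define
$$\sigma_2(\theta)=\operatorname{dist}\big(z^D(\theta),\mathbb R^n\setminus\mathcal K\big),\qquad\sigma=\max\{\sigma_1,\sigma_2\}.$$

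A *blind spot* is a parameter with $\sigma(\theta)=0$. Our bounds use the following quantities, with $\Phi_k(0)=\sqrt k$:
$$\Phi_k(x)=\frac{\log(1+x^2\sqrt k)}{x^2},\qquad d=\max\{n-q+1,0\},\qquad
\psi_d(k)=\begin{cases}\sqrt k,&d=0,\\ k^{1/4},&d=1,\\ \log^2k,&d=2,\\ \log k,&d\ge3.\end{cases}$$
The number $d$ is the codimension of the set of $n\times q$ matrices with a nontrivial kernel.

### 3.2. Trust-region Self-adjusting Control (TSC)

PSC explores for about $\sqrt k$ periods whatever it observes. TSC ends exploration once the estimated value of $\sigma$ is large enough. It then refines its estimate without experimenting, and finally steers total sales toward the estimated optimal plan. Its tuning parameters depend only on the family and the network, and are specified in Section EC.2.

> **Trust-region Self-adjusting Control (TSC)**
>
> Tuning parameters: $K,a,\alpha,\omega$.
>
> **Stage 1 (Exploration).** Post the exploration prices in cycles. After $\ell=1,2,4,\dots$ cycles, compute a least-squares estimate $\hat\theta_\ell\in\Theta$. Stop at the first such $\ell$, denoted $L$, for which
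> $$\ell\,\sigma(\hat\theta_\ell)^2\ge K\log(\sqrt k/\ell).\tag{4}$$
> Set $\bar\theta=\hat\theta_L$, $\bar\sigma=\sigma(\bar\theta)$, $\bar h=a\bar\sigma$ and $\Theta_0=\Theta\cap\mathrm{Ball}(\bar\theta,\bar h)$.
>
> **Stage 2 (Refinement).** Set $\theta^{(0)}=\bar\theta$, $\zeta^{(0)}=0$ and $Z=\lfloor\log_2(\alpha k)\rfloor$. For $i=0,\dots,Z-1$, post $p^{(i)}=P(\theta^{(i)},-\zeta^{(i)})$ for $2^i$ periods, and let $\bar D_i$ be the average demand over these periods.
>
> a. If $\sigma_1(\bar\theta)\ge\sigma_2(\bar\theta)$, set $\zeta^{(i+1)}=0$ and let $\theta^{(i+1)}$ minimize $|\lambda(p^{(i)};\cdot)-\bar D_i|$ over $\Theta_0$.
>
> b. Otherwise, set $\theta^{(i+1)}=\bar\theta$ and let $\zeta^{(i+1)}$ be the projection of $\bar D_i-\lambda(p^{(i)};\bar\theta)$ onto $\mathrm{Ball}(0,\omega\bar h)$.
>
> **Stage 3 (Self-adjustment).** Let $k_1$ be the number of periods used so far. Set $\hat\lambda=\lambda^D(\theta^{(Z)})$ and $u_t=(t\hat\lambda-S_t)/(k-t)$. Let $\tau$ be the first $t\ge k_1$ with $|u_t|>\delta/2$ or $(k-t)\lambda_{\min}<2$. For $k_1\le t<\tau$, post $p_{t+1}=P(\theta^{(Z)},u_t-\zeta^{(Z)})$. After period $\tau$, post $p^\infty$.

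Stage 3 is the self-adjusting rule of Jasin (2014) and CJD, started from the imbalance left by the earlier stages. Step 2b searches for the price that produces a known demand rate, in the manner of Lai and Robbins (1979).

**Theorem 1 (Regret of TSC).** *For every standard family, TSC is admissible, and for all $k\ge2$ and $\theta\in\Theta$,*
$$\rho^{TSC}(k,\theta)\le M\,\Phi_k(\sigma(\theta))\le M\sqrt k .$$

**Corollary 1.** *If a standard family satisfies $\operatorname{vol}\{\theta:\sigma(\theta)\le x\}\le Mx^d$ for all $x>0$, then $\int_\Theta\rho^{TSC}(k,\theta)\,d\theta=O(\psi_d(k))$.*

**Remark 1.** Well-separatedness forces $\sigma_1>0$ at the true parameter. Under H1–H4, Theorem 1 therefore gives the $O(\log k)$ bound that CJD ask about in their Remark 4.

### 3.3. Lower bounds

The next lemma bounds the average regret over a ball on which one parameter direction moves the optimal price but is hard to observe. Its proof uses the van Trees argument (Gill and Levit 1995). The idea of bounding information by regret is taken from Broder and Rusmevichientong (2012), Keskin and Zeevi (2014), and Ziemann and Sandberg (2025).

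**Lemma 2 (Local lower bound).** *Let the family be standard. Let $w$ be the probability density proportional to $(h^2-|\theta-\theta^1|^2)^2$ on $W=\mathrm{Ball}(\theta^1,h)\subseteq\Theta$. Suppose that a unit vector $v$, an index $j$ and constants $\beta_1,\beta_2>0$ satisfy*
$$\int_Ww\,\partial_vp_j^D\,d\theta\ge\beta_1,\qquad|J(\theta)v|\le\beta_2h\ \text{ on }W.$$
*Then every admissible control satisfies*
$$\int_W\rho^\pi(k,\theta)\,d\theta\ge c\,\operatorname{vol}(W)\,h^{-2}\log(1+kh^4),$$
*where $c$ may depend on $\beta_1$ and $\beta_2$ but not on $\theta^1$, $v$, $h$, $k$ or $\pi$.*

We call a blind spot $\theta^\circ$ *regular* if there is a unit vector $v^\circ$ with $J(\theta^\circ)v^\circ=0$ such that:

- **R1.** $\theta^\circ$ is interior to $\Theta$, and $p^D$ is $C^1$ near $\theta^\circ$.
- **R2.** $\operatorname{rank}J(\theta^\circ)=n-d$, which equals $\min\{n,q-1\}$.
- **R3.** $\partial_{v^\circ}p^D(\theta^\circ)\ne0$.
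- **R4.** The map $(\theta,v)\mapsto J(\theta)v$ has a surjective derivative at $(\theta^\circ,v^\circ)$.

**Theorem 2 (Lower bounds).** *For a standard family, the following hold for all large $k$ and all admissible controls.*

*(a) If $p^D$ is not constant, then $\int_\Theta\rho^\pi(k,\theta)\,d\theta\ge c\log k$.*

*(b) If there is a regular blind spot, then $\sup_\theta\rho^\pi(k,\theta)\ge c\sqrt k$ and $\int_\Theta\rho^\pi(k,\theta)\,d\theta\ge c\,\psi_d(k)$.*

## 4. Generic Demand Function Families

### 4.1. The classification

Our main result is that, generically, the bounds of Section 3 match and cover every case.

**Theorem 3 (Optimal regret of generic families).** *Fix any network and any standard family $\lambda$ that is real-analytic near $\mathcal P\times\Theta$. For almost every $\xi\in\Xi$, exactly one of the following holds for $\lambda^\xi$.*

*(I) There is no blind spot, and $\rho^W(k)\asymp\rho^B(k)\asymp\log k$.*

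*(II) There is a blind spot, $\rho^W(k)\asymp\sqrt k$, and $\rho^B(k)\asymp\psi_d(k)$.*

*In each case TSC attains both orders. If $n\ge2q$, then (I) holds for almost every $\xi$. If $q>n>\operatorname{rank}A$, then (II) holds for almost every $\xi$. The implied constants may depend on $\xi$ and on the prior.*

The rates have a geometric explanation. A blind spot must satisfy $d$ equations in $q$ unknowns. Generically there is no solution when $d>q$, that is, when $n\ge2q$. This is the dimension count in the immersion theorem of Whitney (1936); Sontag (2002) uses a similar count for parameter identification.

When blind spots do exist, the parameters at distance about $x$ from them have volume about $x^d$ and regret about $\Phi_k(x)$. For $d=1$, the distance $x\approx k^{-1/4}$ dominates the average. For $d\ge3$, constant distances dominate. For $d=2$, about $\log k$ scales each contribute about $\log k$.

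### 4.2. Sharpness and examples

**Proposition 1.** *Let $q\le n<2q$. There are two standard linear demand families, each on a single-resource network, with the following properties. Every sufficiently small perturbation (1) of the first has no blind spot. Every sufficiently small perturbation (1) of the second has a regular blind spot.*

Thus, whenever $q\le n<2q$, worst-case regret $\sqrt k$ can persist under all small perturbations, although a single price reveals at least as many numbers as there are parameters. The two intermediate Bayesian rates also occur in simple unperturbed models. In both examples below, $\Theta$ is a sufficiently small cube centered at $0$.

**Example 1.** Let $n=q=1$, $A=C=1$, $\mathcal P=[\frac12,\frac32]$ and $\lambda=\frac12[1-(1-\theta)(p-1)]$. This is a reparametrization of the family that Broder and Rusmevichientong (2012) use for their $\Omega(\sqrt k)$ bound. Its optimal Bayesian regret has order $k^{1/4}$.

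**Example 2.** Three products share one binding resource, with $A=\mathbf e'$ and $C=\frac12$. Write $x=p-(2,2,3)'\in[-\frac12,\frac12]^3$ and let
$$\lambda=\tfrac18\big(1+\theta_1-x_1,\ \ 1-(1-\theta_2)x_2,\ \ 2-(1-\theta_2)x_3\big)' .$$
The first product has an unknown market size, and the other two share an unknown price sensitivity. Here $\rho^W(k)\asymp\sqrt k$ and $\rho^B(k)\asymp\log^2k$.

## 5. Closing Remarks

For generic analytic families satisfying H1–H4, Theorem 3 determines how far the $\sqrt k$ guarantee of CJD can be improved. In the worst case, it can be improved either to $\log k$ or not at all, and having two products per parameter ensures the former. Under a prior with density bounded above and away from zero, it can be improved whenever $q\le n$.

Theorem 3 does not cover the exceptional null set of families, which may include models with special structure. Theorems 1 and 2 still apply to such models under their stated hypotheses. We have not determined leading constants, and we have not treated boundary optimal prices or controls that close only some of the products.

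## References

Ao R, Jiang J, Simchi-Levi D (2026) The value of information in resource-constrained pricing. arXiv:2603.24974.

Broder J, Rusmevichientong P (2012) Dynamic pricing under a general parametric choice model. *Oper. Res.* 60:965–980.

Bu J, Simchi-Levi D, Xu Y (2022) Online pricing with offline data: Phase transition and inverse square law. *Management Sci.* 68. arXiv:1910.08693.

Chen Q, Jasin S, Duenyas I (2021) Joint learning and optimization of multi-product pricing with finite resource capacity and unknown demand parameters. *Oper. Res.* 69:560–573.

Ferreira KJ, Simchi-Levi D, Wang H (2018) Online network revenue management using Thompson sampling. *Oper. Res.* 66:1586–1602.

Gill RD, Levit BY (1995) Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* 1:59–79.

Guillemin V, Pollack A (1974) *Differential Topology* (Prentice-Hall).

Hardy GH, Littlewood JE, Pólya G (1952) *Inequalities*, 2nd ed. (Cambridge University Press).

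Jasin S (2014) Reoptimization and self-adjusting price control for network revenue management. *Oper. Res.* 62:1168–1178.

Keskin NB, Zeevi A (2014) Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. *Oper. Res.* 62:1142–1167.

Lai TL (1987) Adaptive treatment allocation and the multi-armed bandit problem. *Ann. Statist.* 15:1091–1114.

Lai TL, Robbins H (1979) Adaptive design and stochastic approximation. *Ann. Statist.* 7:1196–1221.

Rudin W (1987) *Real and Complex Analysis*, 3rd ed. (McGraw-Hill).

Schrijver A (1986) *Theory of Linear and Integer Programming* (Wiley).

Sontag ED (2002) For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* 12:553–583.

van den Dries L, Miller C (1996) Geometric categories and o-minimal structures. *Duke Math. J.* 84:497–540.

Wang Y, Wang H (2022) Constant regret resolving heuristics for price-based revenue management. *Oper. Res.* 70. arXiv:2009.02861.

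Whitney H (1936) Differentiable manifolds. *Ann. of Math.* 37:645–680.

Ziemann I, Sandberg H (2025) Regret lower bounds for learning linear quadratic Gaussian systems. *IEEE Trans. Automat. Control* 70. arXiv:2201.01680.

# Appendix

## EC.1. Proof of Lemma 1

*Parts (a)–(c).* Adding H2 to the same inequality with $p$ and $\hat p$ exchanged gives
$$\big(z(p;\theta)-z(\hat p;\theta)\big)'\big(\lambda(\hat p;\theta)-\lambda(p;\theta)\big)\ge2c_0|p-\hat p|^2 .$$
Since $z$ is Lipschitz, the inequality in (b) follows.

Near an interior price, the demand rate is a smooth coordinate. In this coordinate the constraints are linear and revenue has gradient $z$, so (2) is necessary. Conversely, (2) gives $z(p;\theta)'(\lambda(\hat p;\theta)-\lambda(p;\theta))\le0$ for every feasible $\hat p$. By H2, $p$ is then the unique solution. This proves (a), using only H1 and H2 for the characterization.

H1 and H4 persist for small $\xi$. So does H2: the change in $G(\cdot,p;\theta)$ vanishes at $p$ together with its gradient, and its Hessian is $O(|\xi|)$.

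Now fix $\theta^\circ\in\Theta$. By the inverse function theorem, there is a closed ball $X$ centered at $\lambda^D(\theta^\circ)$ on which $\lambda^\xi(\cdot;\theta)$ has an inverse with values in the interior of $\mathcal P$. This inverse is jointly smooth for $(\xi,\theta)$ near $(0,\theta^\circ)$. By H2, revenue is uniformly strongly concave on $X$. Its maximizer over the fixed convex set $X\cap\{Ax\preceq C\}$ is therefore Lipschitz in $(\xi,\theta)$, as one sees by adding the first-order conditions at two parameter values.

At $(0,\theta^\circ)$ this maximizer is the center of $X$. For nearby $(\xi,\theta)$ it lies in the concentric ball of half the radius. It therefore satisfies (2) and gives the global solution. The margin in H3 stays positive by continuity. Compactness and convexity of $\Theta$ now give (c) and a uniform $\delta$ in (b).

*Part (d).* Put $g(p)=r^D-r(p;\theta)+(z^D)'(\lambda(p;\theta)-\lambda^D)$, with $\lambda=0$ and $r=0$ at $p^\infty$. Then
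$$\rho^\pi(k,\theta)=\mathbf E\sum_tg(p_t)+(z^D)'\mathbf E[k\lambda^D-S_k].$$
By H2, H3 and Taylor's theorem, $cV_t\le g(p_t)\le MV_t$. By (2), the last term equals $\mu'\mathbf E[kC-AS_k]\ge0$. □

## EC.2. Proofs of Theorem 1 and Corollary 1

**Tuning.** By H1 and Lemma 1, we can choose $\omega\ge1$ with the following properties:

- $|\lambda_\theta(p^D(\theta^1);\theta^2)-J(\theta)|\le\omega\max_{i=1,2}|\theta^i-\theta|$, and $z^D$ is $\omega$-Lipschitz. In particular, $\sigma$ is $\omega$-Lipschitz.
- $|p-\hat p|\le\omega|\lambda(p;\theta)-\lambda(\hat p;\theta)|$.
- The function $\lambda(\cdot;\theta)-\lambda(\cdot;\vartheta)$ has supremum norm and Lipschitz constant at most $\omega|\theta-\vartheta|$.

Choose $a>0$ so small that, for every value of $\bar\sigma$ in the range of $\sigma$,
$$\omega\bar h\le\min\{\bar\sigma/2,\ \delta/2\},\qquad\omega^2\bar h\le1/8.\tag{EC.1}$$
Let $\gamma=c_0/(2n\tilde q)$ and $K=\max\{1,8/(\gamma a^2)\}$. Choose $\alpha\in(0,\frac14]$ with $2\alpha\max_{i,j}A_{ij}\le\min_iC_i$.

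For the finitely many $k$ with $2\tilde q\sqrt k>\alpha k$, TSC posts $p^\infty$ throughout. This affects only the constant $M$, so we assume $2\tilde q\sqrt k\le\alpha k$.

**Admissibility.** By (EC.1), all prices are well defined. Condition (4) holds once $\ell\ge\sqrt k$, so $L<2\sqrt k$ and $k_1\le2\alpha k\le k/2$. By the choice of $\alpha$, no capacity is exceeded in Stages 1 and 2. For $k_1\le t<\tau$,
$$k\hat\lambda-S_t=(k-t)(\hat\lambda+u_t)\succeq\mathbf e .$$
Hence $AS_{t+1}\preceq kA\hat\lambda\preceq kC$.

Fix $\theta$, and abbreviate $\sigma=\sigma(\theta)$ and $\Phi=\Phi_k(\sigma)$. The function $\Phi_k$ is decreasing, and $\Phi_k(x/b)\le b^2\Phi_k(x)$ for $b\ge1$. Since $\sigma$ is bounded and $\log(1+y)\ge y/(1+y)$,
$$\Phi\ge c\log k,\qquad\Phi\ge\frac{\sqrt k}{1+\sigma^2\sqrt k}\ge\tfrac12\min\{\sqrt k,\sigma^{-2}\}.\tag{EC.2}$$

**Step 1: the length of exploration.** Define $\hat\theta_\ell$ for all $\ell$ from an infinite sequence of exploration outcomes, and put $E_\ell=|\hat\theta_\ell-\theta|$. The fitted demand rates are at most twice as far from the true rates as the sample means are. Thus H4 and Hoeffding's inequality give
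$$\mathbb P(E_\ell\ge x)\le2n\tilde q\,e^{-\gamma\ell x^2}.\tag{EC.3}$$

If $\ell\ge4K\Phi$, then (EC.2) gives
$$\ell\sigma^2/4\ge K\log(1+\sigma^2\sqrt k)\ge K\log(\sqrt k/\ell).$$
At such an $\ell$, (4) can fail only if $\sigma(\hat\theta_\ell)<\sigma/2$, which requires $E_\ell\ge\sigma/(2\omega)$. Hence $\mathbb P(L\ge2\ell)\le Me^{-c\ell\sigma^2}$. Summing over powers of two below $2\sqrt k$,
$$\mathbf EL\le\sum_\ell\ell\,\mathbb P(L\ge\ell)^{1/2}\le M\Phi+M\min\{\sqrt k,\sigma^{-2}\}\le M\Phi.\tag{EC.4}$$

**Step 2: the cost of a wrong trust region.** Let $\mathcal A=\{\theta\in\Theta_0\}$. On $\mathcal A^c\cap\{L=\ell\}$ we have $E_\ell>a\bar\sigma$. By (4) and the choice of $K$, this implies $k/\ell^2\le\exp(\gamma\ell E_\ell^2/4)$. Therefore
$$kE_\ell^2\le\ell\,Y_\ell,\qquad Y_\ell:=\ell E_\ell^2\exp(\gamma\ell E_\ell^2/4).$$
By (EC.3), $\mathbf EY_\ell^2\le M$. The Cauchy–Schwarz inequality and (EC.4) give
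$$\mathbf E[kE_L^2;\mathcal A^c]\le M\sum_\ell\ell\,\mathbb P(L=\ell)^{1/2}\le M\Phi.\tag{EC.5}$$

**Step 3: the errors in Stage 2.** Split $\mathcal A$ into $\mathcal A_a$ and $\mathcal A_b$ according to whether Step 2a or Step 2b is used. Both events are determined by Stage 1. Put $\varphi=\lambda(\cdot;\theta)-\lambda(\cdot;\bar\theta)$ and $\zeta^*=\varphi(p^D(\theta))$, and define
$$\varepsilon_i=\begin{cases}|\zeta^{(i)}-\zeta^*|&\text{on }\mathcal A_b,\\ |\theta^{(i)}-\theta|+|\zeta^{(i)}|&\text{otherwise.}\end{cases}$$
We claim that, for $|u|\le\delta/2$ and $p=P(\theta^{(i)},u-\zeta^{(i)})$,
$$|p-p^D(\theta)|\le M(\varepsilon_i+|u|),\qquad|\lambda(p;\theta)-\lambda^D(\theta^{(i)})-u|\le M\varepsilon_i+|u|/8,\tag{EC.6}$$
$$|\lambda^D(\theta)-\lambda^D(\theta^{(i)})|\le M\varepsilon_i,\qquad z^D(\theta)'\big(\lambda^D(\theta)-\lambda^D(\theta^{(i)})\big)\le M\varepsilon_i^2.\tag{EC.7}$$

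Off $\mathcal A_b$, the first three inequalities follow from Lipschitz continuity. For the fourth, (2) gives $z^D(\theta^{(i)})'(\lambda^D(\theta)-\lambda^D(\theta^{(i)}))\le0$. Its left side is therefore at most
$$\big(z^D(\theta)-z^D(\theta^{(i)})\big)'\big(\lambda^D(\theta)-\lambda^D(\theta^{(i)})\big)\le M\varepsilon_i^2 .$$

On $\mathcal A_b$ we have $|z^D(\theta)-z^D(\bar\theta)|\le\omega\bar h<\sigma_2(\bar\theta)$. The two vectors thus lie in the same open normal cone, so $\lambda^D(\theta)=\lambda^D(\bar\theta)$. This gives (EC.7). It also gives
$$\lambda(p;\bar\theta)-\lambda(p^D(\theta);\bar\theta)=u-\zeta^{(i)}+\zeta^*,$$
so $|p-p^D(\theta)|\le\omega(\varepsilon_i+|u|)$. By (EC.1),
$$|\varphi(p)-\zeta^*|\le(\varepsilon_i+|u|)/8.\tag{EC.8}$$
Since $\lambda(p;\theta)-\lambda^D(\bar\theta)-u=\varphi(p)-\zeta^{(i)}$, (EC.6) follows.

We next show, by considering three events, that
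$$\sum_{i=0}^Z2^i\,\mathbf E\varepsilon_i^2\le M\Phi.\tag{EC.9}$$

*On $\mathcal A^c$.* Here $\bar h<E_L$, so $\varepsilon_i\le(2+\omega)E_L$. The contribution is at most $M\Phi$ by (EC.5).

*On $\mathcal A_a$.* If $\bar\sigma=0$, all errors vanish. Otherwise, $|\lambda_\theta(p^{(i)};\vartheta)-J(\bar\theta)|\le\bar\sigma/2$ throughout the convex set $\Theta_0$. Integrating along a segment gives
$$|\lambda(p^{(i)};\vartheta)-\lambda(p^{(i)};\theta)|\ge\tfrac12\bar\sigma|\vartheta-\theta|\qquad(\vartheta\in\Theta_0).$$
Hence $\varepsilon_{i+1}\le4|\bar D_i-\lambda(p^{(i)};\theta)|/\bar\sigma$. Also $\varepsilon_i\le2\bar h\le\bar\sigma$ for every $i$. Given Stage 1, the sum is thus at most
$$M\sum_{i=0}^Z\min\{2^i\bar\sigma^2,\bar\sigma^{-2}\}\le M\bar\sigma^{-2}\log(1+k\bar\sigma^4)\le M\Phi_k(\bar\sigma).$$
On $\mathcal A$ we have $\bar\sigma\ge2\sigma/3$, so this is at most $M\Phi$.

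*On $\mathcal A_b$.* Since $|\zeta^*|\le\omega\bar h$, the projection cannot increase the distance to $\zeta^*$. Given Stage 1, (EC.8) with $u=0$ yields $\mathbf E\varepsilon_{i+1}^2\le2^{-i}+\mathbf E\varepsilon_i^2/64$. Thus $\mathbf E\varepsilon_i^2\le M2^{-i}$, and the sum is at most $M\log k\le M\Phi$.

Combining (EC.4), (EC.6) and (EC.9), and using $2^Z>\alpha k/2$,
$$\mathbf E\sum_{t\le k_1}V_t+k\,\mathbf E\varepsilon_Z^2\le M\Phi.\tag{EC.10}$$

**Step 4: self-adjustment.** Let $\Delta_s=D_s-\lambda(p_s;\theta)$. These are martingale differences with conditional second moment at most $1$. We have
$$k_1\hat\lambda-S_{k_1}=k_1(\hat\lambda-\lambda^D(\theta))+\sum_{t\le k_1}\big(\lambda^D(\theta)-\lambda(p_t;\theta)\big)-\sum_{t\le k_1}\Delta_t .$$
Since $k_1\le k/2$ is a stopping time, (EC.7), (EC.10) and the Cauchy–Schwarz inequality give $k\,\mathbf E|u_{k_1}|^2\le M\Phi$.

Note that $\tau\le k-1$. For $k_1<s\le\tau$, the definition of $u_s$ gives
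$$u_s=u_{s-1}-\frac{\Delta_s+\eta_s}{k-s},\qquad\eta_s:=\lambda(p_s;\theta)-\hat\lambda-u_{s-1}.$$
By (EC.6), $|\eta_s|\le M\varepsilon_Z+|u_{s-1}|/8$. Put $U=\sum_{t=k_1}^{k-1}|u_{t\wedge\tau}|^2$. We bound the $\Delta$-terms by orthogonality. For the $\eta$-terms we use
$$\sum_{i\ge1}\Big(\sum_{j\ge i}\frac{y_j}{j}\Big)^2\le4\sum_{j\ge1}y_j^2\qquad(y_j\ge0),$$
which is Theorem 331 of Hardy et al. (1952). This gives
$$\mathbf EU\le3k\,\mathbf E|u_{k_1}|^2+\sum_{t<k}\frac6{k-t}+12\,\mathbf E\sum_{k_1<s\le\tau}|\eta_s|^2\le M\Phi+\tfrac38\,\mathbf EU .$$
Hence $\mathbf EU\le M\Phi$.

The definition of $\tau$ gives $k-\tau\le2/\lambda_{\min}+4U/\delta^2$, so $\mathbf E[k-\tau]\le M\Phi$. By (EC.6),
$$\mathbf E\sum_{t>k_1}V_t\le M\,\mathbf E[k\varepsilon_Z^2+U]+\mathbf E[k-\tau]\le M\Phi .$$

Finally, $S_k=S_\tau$ and $|u_\tau|\le2+\delta$, so $|k\hat\lambda-S_k|\le M(k-\tau)$. By (EC.7),
$$z^D(\theta)'\,\mathbf E[k\lambda^D(\theta)-S_k]\le Mk\,\mathbf E\varepsilon_Z^2+M\,\mathbf E[k-\tau]\le M\Phi .$$
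Lemma 1(d) completes the proof. □

**Proof of Corollary 1.** Split $\Theta$ into $\{\sigma\le k^{-1/4}\}$ and the sets $\{2^j<k^{1/4}\sigma\le2^{j+1}\}$, where $1\le2^j\le Mk^{1/4}$. Then
$$\int_\Theta\Phi_k(\sigma(\theta))\,d\theta\le Mk^{(2-d)/4}\Big(1+\sum_j(1+j)\,2^{j(d-2)}\Big).$$
The bracket is bounded for $d\le1$, is $O(\log^2k)$ for $d=2$, and is $O(k^{(d-2)/4}\log k)$ for $d\ge3$. □

## EC.3. Proofs of Lemma 2 and Theorem 2

**Proof of Lemma 2.** Draw $\theta$ from $w$, take expectations under the joint law, and put $R=\mathbf E\sum_tV_t$. Let $f_t(\theta)$ be the likelihood of $D_1,\dots,D_{t-1}$ given the control's randomization, and let $\Sigma_t=\partial_v\log(wf_t)$. Let $X_t=p_{t,j}$ if $p_t\in\mathcal P$, and $X_t=0$ otherwise.

Given the randomization, there are finitely many histories. The function $p^D$ is Lipschitz, and $w$ vanishes on the boundary of $W$. Integration by parts therefore gives
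$$\mathbf E\big[(X_t-p^D_j(\theta))\Sigma_t\big]=\int_Ww\,\partial_vp_j^D\,d\theta\ge\beta_1 .$$

The score of the prior has second moment at most $Mh^{-2}$. The one-period scores are martingale differences given $\theta$, and they vanish in closed periods. By H1, in an open period $s$ the score has conditional second moment at most
$$M|\lambda_\theta(p_s;\theta)v|^2\le M(\beta_2^2h^2+V_s).$$
Hence $\mathbf E\Sigma_t^2\le M(h^{-2}+R+(t-1)h^2)$. Since $(X_t-p_j^D)^2\le MV_t$, the Cauchy–Schwarz inequality gives
$$\mathbf EV_t\ge\frac c{h^{-2}+R+(t-1)h^2}.$$
Summing over $t$ and comparing with an integral,
$$R\ge\frac c{h^2}\log\Big(1+\frac{kh^4}{1+h^2R}\Big)\ge\frac c{h^2}\log(1+kh^4)-cR .$$
Thus $R\ge ch^{-2}\log(1+kh^4)$. The result follows from Lemma 1(d) and $w\le M/\operatorname{vol}(W)$. □

**Proof of Theorem 2.** *Part (a).* A nonconstant Lipschitz function on $\Theta$ has a nonzero derivative on a set of positive measure. Choose $j$, $v$ and an interior Lebesgue point $\theta^1$ of $\partial_vp_j^D$ at which this derivative is positive. Lemma 2 then applies with a small fixed $h$ and a large fixed $\beta_2$.

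*Part (b).* Let the columns of $N$ and $N_\perp$ be orthonormal bases of the range of $J(\theta^\circ)$ and of its orthogonal complement. By R2, $N_\perp$ has $d$ columns. Near $\theta^\circ$, the matrix $N'J(\theta)$ has full row rank. The normalized projection $v(\theta)$ of $v^\circ$ onto its kernel is therefore $C^1$. Put
$$s(\theta)=N_\perp'J(\theta)v(\theta)\in\mathbb R^d .$$
Then $|J(\theta)v(\theta)|=|s(\theta)|$ and $s(\theta^\circ)=0$. Since $N_\perp'J(\theta^\circ)=0$, R4 implies that $s$ has a surjective derivative at $\theta^\circ$.

By R3, after changing the sign of $v^\circ$ if necessary, there are an index $j$, a constant $\beta_1>0$ and a ball $\mathcal U\subseteq\Theta$ about $\theta^\circ$ such that
$$\partial_{v(\theta^1)}p_j^D(\theta)\ge\beta_1\qquad\text{for all }\theta,\theta^1\in\mathcal U .$$
Since $J$ is Lipschitz, Lemma 2 applies with uniform constants to every $\mathrm{Ball}(\theta^1,h)\subseteq\mathcal U$ for which $|s(\theta^1)|/h$ is below a fixed bound. Taking $\theta^1=\theta^\circ$ and $h=k^{-1/4}$ gives $\sup_\theta\rho^\pi\ge c\sqrt k$.

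If $d=0$, every ball in $\mathcal U$ qualifies. Disjoint balls of radius $k^{-1/4}$ fill a fixed fraction of $\mathcal U$, so $\int_\Theta\rho^\pi\,d\theta\ge c\sqrt k$.

If $d\ge1$, shrink $\mathcal U$ and complete $s$ to $C^1$ coordinates $(s,y)\in\mathbb R^d\times\mathbb R^{q-d}$ centered at $\theta^\circ$. Let $\omega_1$ be a Lipschitz constant of these coordinates. For each $h=2^{-i}$ below a small constant $h_0$, take as centers the points with $s=(4\omega_1h,0,\dots,0)$ and with $y$ on a grid of spacing $3\omega_1h$ in a fixed small cube.

There are at least $ch^{d-q}$ such centers. The balls of radius $h$ about them are disjoint and lie in $\mathcal U\cap\{3\omega_1h\le|s|\le5\omega_1h\}$. Balls belonging to different values of $h$ are therefore also disjoint. Lemma 2 gives
$$\int_\Theta\rho^\pi(k,\theta)\,d\theta\ge c\sum_{h=2^{-i}\le h_0}h^{d-2}\log(1+kh^4).$$

For $d=1$, keep the term with $h\in[k^{-1/4},2k^{-1/4})$. For $d=2$, keep the terms with $h\ge k^{-1/8}$; there are at least $c\log k$ of them, and each is at least $\frac12\log k$. For $d\ge3$, keep the largest $h$. □

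## EC.4. Proof of Theorem 3

We use two lemmas, whose proofs follow that of the theorem. A subscript $\xi$ marks a quantity computed for $\lambda^\xi$.

**Lemma EC.1.** *Let $\lambda$ be standard. For almost every $\xi\in\Xi$, there is $M_\xi$ such that $\operatorname{vol}\{\theta:\sigma_{1,\xi}(\theta)\le\epsilon\}\le M_\xi\epsilon^d$ for all $\epsilon>0$. If $n\ge2q$, then $\sigma_{1,\xi}$ has no zero for almost every $\xi$.*

**Lemma EC.2.** *Let $\lambda$ be standard and analytic. For almost every $\xi\in\Xi$, the function $p^D_\xi$ is not constant, and $\lambda^\xi$ has either no blind spot or a regular one.*

Take $\xi$ outside the exceptional sets of both lemmas. If there is no blind spot, the continuous function $\sigma$ is bounded away from zero. Theorems 1 and 2(a) then give (I). Otherwise there is a regular blind spot. Since $\sigma\ge\sigma_1$, Lemma EC.1 verifies the hypothesis of Corollary 1. Theorem 1, Corollary 1 and Theorem 2(b) then give (II).

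If $n\ge2q$, Lemma EC.1 excludes blind spots. If $q>n>\operatorname{rank}A$, then $\sigma\equiv0$. □

**Proof of Lemma EC.1.** There is nothing to prove if $d=0$, so assume $q\le n$. It suffices to consider $\epsilon\le1$.

If $\sigma_{1,\xi}(\theta)\le\epsilon$, there are an index $i$ and a vector $v$ with
$$v_i=\|v\|_\infty=1,\qquad|J_\xi(\theta)v|\le\sqrt q\,\epsilon.\tag{EC.11}$$
Fix $i$ and a slab $\Theta_1=\{\theta\in\Theta:|\theta_i-t_0|\le\epsilon_0\}$, with $\epsilon_0$ chosen below. Let $\mathcal Z(\xi,\epsilon)$ be the set of $\theta\in\Theta_1$ for which (EC.11) holds with this $i$. Finitely many indices and slabs suffice, so we need only treat $\mathcal Z$.

Fix $\bar\xi\in\Xi$. For $x\in\mathbb R^n$, let $\xi(x)$ correspond to the family $\lambda^{\bar\xi}+(\theta_i-t_0)x$. The set $X=\{x:\xi(x)\in\Xi\}$ is open and convex. For fixed $\theta$, a change in $x$ has the same effect on the demand function as a change in $b_0$ that is $|\theta_i-t_0|$ times as large. By Lemma 1(c), the map $x\mapsto p^D_{\xi(x)}(\theta)$ is thus $M\epsilon_0$-Lipschitz for $\theta\in\Theta_1$.

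Let $\mathcal V=\{v:v_i=1,\ \|v\|_\infty\le2\}$. For $v\in\mathcal V$, (1) gives
$$J_{\xi(x)}(\theta)v=x+f(x,\theta,v),$$
where $f$ is Lipschitz and depends on $x$ only through $p^D_{\xi(x)}(\theta)$. Choose $\epsilon_0$, independently of $\bar\xi$ and $t_0$, so that $f$ is $\frac12$-Lipschitz in $x$. Extend $f$ to $\overline X$ by continuity, and then to all $x\in\mathbb R^n$ by projecting $x$ onto $\overline X$.

By the contraction principle, $x+f(x,\theta,v)=0$ has a unique root $\chi(\theta,v)$. The map $\chi$ is Lipschitz on $\Theta_1\times\mathcal V$, and
$$|x-\chi(\theta,v)|\le2|J_{\xi(x)}(\theta)v|\qquad(x\in X).$$

If $\mathcal Z(\xi(x),0)$ is nonempty, then $x$ lies in the image of $\chi$. This is a Lipschitz image of a subset of $\mathbb R^{2q-1}$, so it is null when $n\ge2q$.

For the volume bound, let $\nu$ be the image under $\chi$ of $(2q-1)$-dimensional Lebesgue measure on $\Theta_1\times\mathcal V$. Suppose that $(\theta,v)$ satisfies (EC.11) for $\xi(x)$. Then every $\hat v\in\mathcal V$ with $\|\hat v-v\|_\infty\le\epsilon$ has $\chi(\theta,\hat v)\in\mathrm{Ball}(x,M\epsilon)$. Hence
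$$(2\epsilon)^{q-1}\operatorname{vol}\mathcal Z(\xi(x),\epsilon)\le\nu\big(\mathrm{Ball}(x,M\epsilon)\big).$$
For any finite Borel measure on $\mathbb R^n$, the quantity $\sup_{h>0}h^{-n}\nu(\mathrm{Ball}(x,h))$ is finite for almost every $x$ (Rudin 1987, Theorem 7.4). For such $x$, we obtain $\operatorname{vol}\mathcal Z(\xi(x),\epsilon)=O(\epsilon^{n-q+1})$.

The exceptional sets of $\xi$ are Borel. We have shown that they meet every translate of a fixed $n$-dimensional subspace in a null set. By Fubini's theorem they are null. □

**Proof of Lemma EC.2.**

**Step 1: smoothness at strict points.** Call $(\xi,\theta)$ *strict* if $\theta$ is interior and (2) holds with a multiplier that is positive exactly on the set $\mathcal T$ of tight constraints. Let $A_{\mathcal T}$ consist of the corresponding rows of $A$.

In demand-rate coordinates, revenue has a negative definite Hessian. By the implicit function theorem, its stationary point on $\{A_{\mathcal T}x=C_{\mathcal T}\}$ varies smoothly near a strict pair. The other constraints stay slack, and the set $\{A_{\mathcal T}'\mu:\mu\succ0\}$ is open in $\operatorname{range}A_{\mathcal T}'$. This stationary point therefore continues to satisfy (2) strictly. Thus the strict pairs form an open set on which $p^D_\xi(\theta)$ is smooth.

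Near a strict pair, $z^D$ stays in $\operatorname{range}A_{\mathcal T}'$. The chain rule therefore gives
$$z_\theta(p^D(\theta);\theta)\,v\notin\operatorname{range}A_{\mathcal T}'\quad\Longrightarrow\quad\partial_vp^D(\theta)\ne0.\tag{EC.12}$$
Let $\mathcal S$ be the set of $\xi\in\Xi$ that have a blind spot $\theta$ such that $(\xi,\theta)$ is strict, R2 holds, and some unit vector $v\in\ker J_\xi(\theta)$ satisfies the hypothesis of (EC.12). Such a blind spot satisfies R1–R3.

**Step 2: every $\xi$ with a blind spot lies in $\overline{\mathcal S}$.** Let $\theta^1$ be a blind spot of $\lambda^\xi$, with unit kernel vector $v$. Put $p^\circ=p^D_\xi(\theta^1)$ and $z^\circ=z^D_\xi(\theta^1)$. By H3, $z^\circ\ne p^\circ$.

The linear program (3) with objective $z^\circ$ has an optimal primal–dual pair $(x^*,\mu^*)$ in which $\mu^*$ is positive exactly on the set $\mathcal T$ of constraints tight at $x^*$ (Schrijver 1986, Section 7.9). All optimal solutions are tight on $\mathcal T$. Since $z^\circ\notin\mathcal K$, there is more than one, so $\operatorname{rank}A_{\mathcal T}<n$.

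Let $x^\circ=(1-\epsilon)\lambda^D_\xi(\theta^1)+\epsilon x^*$ for a small $\epsilon>0$. This point is tight exactly on $\mathcal T$. Choose an interior parameter $\theta^\circ$ close to $\theta^1$. We make three successive changes to the family. Each is of the form (1) and can be made arbitrarily small.

1. Add $b+B(p-p^\circ)$ so that the demand at $(p^\circ;\theta^\circ)$ becomes $x^\circ$ and $(\lambda_p+B)'(z^\circ-p^\circ)=x^\circ$. A small solution $B$ exists because $z^\circ\ne p^\circ$ and the equation nearly holds with $B=0$. The marginal revenue at $(p^\circ;\theta^\circ)$ is now $z^\circ$. By (2), $p^\circ$ is optimal at $\theta^\circ$, and the pair is strict.

2. Add $\Gamma(\theta-\theta^\circ)$. This leaves the demand function at $\theta^\circ$ unchanged and adds $\Gamma$ to $J(\theta^\circ)$. Since $J(\theta^\circ)v$ is small, a small $\Gamma$ achieves $J(\theta^\circ)v=0$ and $\operatorname{rank}J(\theta^\circ)=\min\{n,q-1\}$.

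3. Add $v'(\theta-\theta^\circ)\,\hat B(p-p^\circ)$. This changes neither the demand function at $\theta^\circ$ nor $J(\theta^\circ)$. It adds $(\lambda_p')^{-1}\hat B'(p^\circ-z^\circ)$, an arbitrary small vector, to $z_\theta v$. We can therefore move $z_\theta v$ out of the proper subspace $\operatorname{range}A_{\mathcal T}'$.

The resulting family belongs to $\mathcal S$.

**Step 3: the set $\mathcal N$ of $\xi$ with nonconstant $p^D_\xi$ is dense.** Suppose that $p^D_\xi\equiv p^\circ$. Choose parameters $\theta^1\ne\theta^\circ$ and a price $p^1\ne p^\circ$ close to $p^\circ$. Add
$$\frac{(\theta^1-\theta^\circ)'(\theta-\theta^\circ)}{|\theta^1-\theta^\circ|^2}\,\big(b+B(p-p^1)\big).$$
As in the first change above, choose small $b$ and $B$ so that the demand and marginal revenue at $(p^1;\theta^1)$ equal the former $\lambda^D_\xi(\theta^1)$ and $z^D_\xi(\theta^1)$. The optimal price is now $p^1$ at $\theta^1$, and it is still $p^\circ$ at $\theta^\circ$.

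**Step 4: from density to full measure.** By (2), the sets $\mathcal S$ and $\mathcal N$ are described by first-order formulas involving polynomials and the restrictions of $\lambda$ and its derivatives to $\mathcal P\times\Theta$. They are therefore definable in the o-minimal structure $\mathbb R_{\rm an}$.

For a nonempty definable set $\mathcal Y$, the frontier $\overline{\mathcal Y}\setminus\mathcal Y$ has smaller dimension than $\mathcal Y$, and is thus Lebesgue-null (van den Dries and Miller 1996, Section 4). Hence almost every $\xi$ lies in $\mathcal N$, and almost every $\xi$ with a blind spot lies in $\mathcal S$.

**Step 5: condition R4.** The map $F(\xi,\theta,v)=J_\xi(\theta)v$ is smooth on the open set where $(\xi,\theta)$ is strict and $v\ne0$. The second change in Step 2 shows that its derivative with respect to $\xi$ is surjective.

The parametric transversality theorem states that if $0$ is a regular value of a smooth map $F$, then it is a regular value of $F(\xi,\cdot)$ for almost every $\xi$ (Guillemin and Pollack 1974, Chapter 2, Section 3). Apply it on countably many product neighborhoods covering the open set. For almost every $\xi\in\mathcal S$, the blind spot in the definition of $\mathcal S$ then satisfies R4, and so is regular. □

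## EC.5. Proofs of Proposition 1 and the Examples

For linear demand, $G(\hat p,p;\theta)=-(\hat p-p)'\lambda_p(\hat p-p)$. Each family below has $\lambda_p$ equal to a negative multiple of the identity at $\theta=0$, and satisfies H1–H3 there. By the local argument in Section EC.1, H1–H3 hold on a small cube $\Theta$ about $0$. In each case H4 holds with two prices: the center of $\mathcal P$, and the center plus $e_q/2$. The point $\theta=0$ is strict, so $p^D$ is smooth near it. Dots denote first-order variations at $\theta=0$.

**Example 1.** The resource is slack, so $z^D=0$ and $\sigma_2=0$. We have $p^D=1+\theta/(2(1-\theta))$ and $J=(p^D-1)/2$. Hence $0$ is a regular blind spot and $\sigma(\theta)\ge c|\theta|$. Apply Corollary 1 and Theorem 2 with $d=1$.

**Example 2.** At $\theta=0$ the solution has $x=0$ and $\mu=1$. Differentiating (2) and the binding constraint gives
$$2\dot x=(\dot\theta_1,\dot\theta_2,2\dot\theta_2)'+\dot\mu\,\mathbf e,\qquad\mathbf e'\dot x=\dot\theta_1 .$$
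Thus $\dot x_2=\dot\theta_1/6$ and $\dot x_3=\dot\theta_1/6+\dot\theta_2/2$, so $\theta\mapsto(x_2,x_3)$ is a local diffeomorphism. The columns of $J$ are $e_1/8$ and $(0,x_2,x_3)'/8$, and $\mathcal K$ is empty. Hence $0$ is a regular blind spot with $v^\circ=e_2$, and $\sigma(\theta)\ge c|\theta|$. Apply Theorem 1, Corollary 1 and Theorem 2 with $d=2$.

**Proof of Proposition 1.** Let $A=\mathbf e'$, $C=\frac12$ and $x=p-2\mathbf e\in[-\frac12,\frac12]^n$. The first family is
$$\lambda=\frac1{2n}\Big(\mathbf e-x+\sum_{i\le q}\theta_ie_i\Big).$$
It has $\sigma_1\equiv1/(2n)$, so by Lemma 1(c) its small perturbations have no blind spot.

For the second family, use Example 1 if $n=1$. If $n\ge2$, note that $1\le d\le q$, and take
$$\lambda=\frac1{2n}\Big(\mathbf e-x+\sum_{i<q}\theta_ie_i+\theta_q\sum_{j=0}^{d-1}x_{q-j}\,e_{q+j}\Big).$$
At $\theta=0$ the solution has $x=0$ and $\mu=1$. The matrix $J(0)$ has range $\operatorname{span}(e_1,\dots,e_{q-1})$ and kernel vector $e_q$. Since $\mathcal K$ is empty, $0$ is a blind spot satisfying R1 and R2.

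Differentiating the optimality conditions gives
$$2\dot x_i=\dot\mu+\dot\theta_i\mathbf 1\{i<q\}+\dot\theta_q\mathbf 1\{q-d<i\le q\},\qquad\sum_i\dot x_i=\sum_{i<q}\dot\theta_i .$$
Suppose that $\dot x_1=\dots=\dot x_q=0$. Then $\dot\theta_i=-\dot\mu$ for $i=q$ and for $i\le q-d$, while all other $\dot\theta_i$ vanish. The last equation becomes
$$\Big[\frac{n-q}2+(q-d)\Big]\dot\mu=0 .$$
Both terms in the bracket are nonnegative, and they vanish together only if $n=q=1$. Hence $\dot\mu=0$ and $\dot\theta=0$.

The map $\dot\theta\mapsto(\dot x_1,\dots,\dot x_q)$ is therefore invertible, which gives R3. It also gives R4, because the last $d$ coordinates of $J(\theta)e_q$ are $(x_q,\dots,x_{q-d+1})/(2n)$, and variations of $v$ supply the first $q-1$ coordinates.

Finally, for either choice of the second family, $J_\xi(\theta)v$ is smooth near $(\xi,\theta,v)=(0,0,e_q)$. By R4 and the implicit function theorem, it has a zero near $(\theta,v)=(0,e_q)$ for every small $\xi$. Conditions R1–R4 persist at this zero. Moreover $\sigma_2=0$ there, because $\mathcal K$ is empty when $n\ge2$ and $z^D=0$ when $n=1$. Every small perturbation thus has a regular blind spot. □
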